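# Changing the Modulus in Secure Modulo Sum via Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much rate can be lost when a multiple access channel (MAC) that securely adds the messages of $c$ players modulo a prime $p$ must add them modulo another prime $q$. Among MACs with finite input alphabets, the noiseless modulo-$p$ adder is the worst case. For $c\le p^2$, its secure modulo-$q$ sum capacity is within an absolute constant factor of
$$\min\Big\{\frac{\log p\,\log q}{\log (q\sqrt c)},\ \frac12\log\Big(1+\frac{p^2}{c}\Big)\Big\}.$$
This expression is asymptotically exact when $p^2/c\to\infty$ and $cq\to\infty$. For $c\ge p^2$, we determine the capacity within a factor $O(\log p)$, and we show that it tends to zero exactly when $c/p^2\to\infty$. The upper bounds hold for arbitrary codes, even without secrecy.

## I. Introduction

A multiple access channel can replace secret keys in the secure computation of a sum. In the model of Hayashi [1], each of $c$ players holds a uniform message in $\mathbb F_q^k$, and Receiver must learn the sum of the messages and nothing more. The secure modulo sum capacity $C_{\rm SMS}(W)$ is the best rate over all codes and all prime powers $q$. For a symmetric channel such as
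$$Y=X_1+\cdots+X_c \pmod p, \tag{1}$$
it is attained by using the field of the channel itself [1, Theorem 1].

An application, however, usually prescribes the modulus. This raises a question that the supremum over $q$ hides: **how much secure addition modulo $q$ is guaranteed by one unit of secure addition modulo $p$?** We call this ratio the exchange rate.

Linear codes for sums go back to [2], [3], and achievable rates for mismatched channels were given in [4]. The closest coding result is that of Jeon, Wang, and Gastpar [5], who compute integer sums over (1) without secrecy when $p$ is so large that the sum never wraps around. Converse results exist for other models, such as an erasure MAC [6] and sum-networks whose capacity depends on the alphabet [7]. For a modulo-$q$ sum over (1), we know of no earlier upper bound on the capacity below the cut-set value $\log p$.

In cryptography, additive randomized encodings [8], [9] allow secure computation of general functions from an ideal adder, but these works do not determine a capacity. Hosseini, Lovett, and Yaroslavtsev [10] show that protocols for functions of a sum can be replaced by linear sketches. They need the number of players to grow with the input length, whereas a capacity fixes the number of players.

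In this paper, we show that the exchange rate is the normalized capacity of (1), and that this capacity has a threshold at $c\approx p^2$. Up to the threshold, we determine it within an absolute constant factor. We obtain its leading term when $p^2/c$ and $cq$ both tend to infinity. Beyond the threshold, our bounds match in order when $p$ or $c/p^2$ is bounded, and otherwise differ by a factor $O(\log p)$. As a consequence, prescribing the modulus costs at most a factor $O(c)$ on any MAC with finite inputs, and this order is attained.

The main tool is that every code for the plain sum also decodes, approximately, each nonnegative integer combination whose coefficient vector is much shorter than $\sqrt c$. We then choose combinations that are redundant modulo $p$ but informative modulo $q$.

Section II fixes notation, and Section III states the results. Sections IV and V prove the lower and upper bounds. Section VI gives examples.

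## II. Notations

Logarithms are natural, and $[c]:=\{1,\dots,c\}$. As in [1], $\vec x_{\mathcal J}$ is the tuple $(x_i)_{i\in\mathcal J}$, and $x_{\mathcal J}$ is the sum $\sum_{i\in\mathcal J}x_i$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute positive constants. Throughout, $p$ and $q$ are distinct primes, $c\ge2$, and
$$\lambda:=p/\sqrt c .$$

For independent variables in a finite abelian group, $H(V_1+V_2)-H(V_2)=I(V_1;V_1+V_2)$. Data processing therefore gives the known inequality [11], [12]
$$H(V_1+V_2+V_3)-H(V_2+V_3)\le H(V_1+V_2)-H(V_2). \tag{2}$$

For a variable $V=(V^X,V^M)$ in $\mathbb F_p^n\times\mathbb F_q^k$, or a tuple of such variables, we put
$$e(V):=H(V^M|V^X).$$
If $V'$ is independent of $V$, conditioning on $V'$ shows that
$$e(V)\le e(V+V'). \tag{3}$$
An integer matrix acts on such tuples modulo $p$ in the first component and modulo $q$ in the second.

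## III. Secure Modulo Sum Capacity with a Fixed Modulus

Let $W$ be a memoryless MAC with $c$ finite input alphabets and an arbitrary output alphabet. In an $(n,k)$ code over $\mathbb F_q$, the messages $M_i\in\mathbb F_q^k$ are independent and uniform. Player $i$ uses private randomness to encode $M_i$ into $n$ input symbols $\mathbf X_i$. Receiver estimates $M_{[c]}$ from the output $\mathbf Y$.

We define $C_q(W)$ as the supremum of the rates $\limsup k\log q/n$ of code sequences for which the error probability tends to zero and
$$I(\mathbf Y;\vec M_{\mathcal J})\to0\quad\text{for every }\mathcal J\subsetneq[c].$$
Only the additive group of the field is used, so $C_{\rm SMS}(W)$ is the supremum of $C_q(W)$ over primes $q$. We write $C(p,q,c)$ for $C_q$ of the channel (1).

The following coding lemma is proved in Appendix A.

**Lemma 1.** Let $(U_i,\mathbf X_i)$, $i\in[c]$, be independent pairs, where $U_i\in\mathbb F_q^k$ and $\mathbf X_i$ is an input of length $n$. Then
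$$nC_q(W)\ge\min_{i<c}H(U_i|\mathbf Y,U_{[c]},U_1,\dots,U_{i-1})-H(U_{[c]}|\mathbf Y).$$

Define the *defect* of a code $\Phi$ by
$$\Delta(\Phi):=H(M_{[c]}|\mathbf Y)+I(\vec M;\mathbf Y|M_{[c]}).$$
It is additive under independent repetition. Lemma 1 with $U_i=M_i$ gives
$$nC_q(W)\ge k\log q-\Delta(\Phi). \tag{4}$$
Conversely, $I(\vec M;\mathbf Y|M_{[c]})\le I(\vec M_{[c-1]};\mathbf Y)+H(M_{[c]}|\mathbf Y)$. By Fano's inequality, the code sequences in the definition of $C_q(W)$ thus have defect $o(n)$.

**Theorem 1.** Every $c$-player MAC $W$ with finite input alphabets satisfies
$$C_q(W)\ge\rho_c(p,q)\,C_p(W),\qquad \rho_c(p,q):=\frac{C(p,q,c)}{\log p}.$$
Equality holds for the channel (1).

*Proof.* Let $\Psi$ be an $(l,k)$ code over $\mathbb F_q$ for (1), and let $\Phi$ be an $(n,l)$ code over $\mathbb F_p$ for $W$. Repetition allows us to match the parameter $l$ of any two codes.

Player $i$ encodes $M_i$ into $\mathbf X_i$ by $\Psi$, and feeds $M_i':=\mathbf X_i+E_i$ to $\Phi$. Here the $E_i\in\mathbb F_p^l$ are public, independent, and uniform, so the $M_i'$ are independent and uniform. Given $\vec E$, the sums $M'_{[c]}$ and $\mathbf X_{[c]}$ determine each other. Hence
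$$
\begin{aligned}
H(M_{[c]}|\mathbf Y,\vec E)&\le H(M_{[c]}|\mathbf X_{[c]})+H(M'_{[c]}|\mathbf Y),\\
I(\vec M;\mathbf Y|M_{[c]},\vec E)&\le I(\vec M;\mathbf X_{[c]}|M_{[c]})+I(\vec M,\vec E;\mathbf Y|M'_{[c]})\\
&\le I(\vec M;\mathbf X_{[c]}|M_{[c]})+I(\vec M';\mathbf Y|M'_{[c]}).
\end{aligned}
$$
Some value of $\vec E$ therefore gives defect at most $\Delta(\Psi)+\Delta(\Phi)$. Apply (4), and let both codes approach capacity. Equality for (1) follows from $C_p=\log p$. ∎

Thus $\rho_c(p,q)$ is the exchange rate. Our main theorem evaluates it in terms of
$$\Gamma:=\min\Big\{\frac{\log p\,\log q}{\log (q\sqrt c)},\ \frac12\log\Big(1+\frac{p^2}{c}\Big)\Big\}.$$

**Theorem 2.** For distinct primes $p,q$ and $c\ge2$, the following hold.

1. If $c\le p^2$, then $C(p,q,c)\asymp\Gamma$.
2. Along every sequence of triples with $p^2/c\to\infty$ and $cq\to\infty$, we have $C(p,q,c)/\Gamma\to1$.
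3. If $c\ge p^2$, then
$$\frac{p^2}{c}\lesssim C(p,q,c)\lesssim\frac{p}{\sqrt c}\qquad\text{and}\qquad C(p,q,c)\le\frac{2p^2\log p}{c}.$$

All the upper bounds remain valid without the secrecy condition.

In particular, $C(p,q,c)\to0$ if and only if $c/p^2\to\infty$, however $q$ varies.

The formula has a simple interpretation. A sum of $c$ digits from $\{0,\dots,B-1\}$ spreads over about $B\sqrt c$ integers. It survives reduction modulo $p$ when $B$ is somewhat smaller than $\lambda$. It costs about $\log(B\sqrt c)$ nats and conveys about $\log\min\{B,q\}$ nats of a modulo-$q$ sum. In the regime of Part 2, no code improves on this method to first order.

## IV. Proof of Theorem 2: Lower Bounds

**Step (1):** We add secrecy and tolerance of wrap-around to the compression method of [5]. For integers $m,B\ge2$, let $D_1,\dots,D_m$ be independent and uniform on $\{0,\dots,B-1\}$. Let $\Sigma$ be their integer sum, and put
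$$\gamma:=-\log\big(1-(1-1/q)(1-1/B)^2\big),\qquad \eta:=H(\Sigma\,|\,\Sigma\bmod p).$$
We claim that
$$C(p,q,m)\ge\frac{(\gamma-\eta)\log p}{H(\Sigma\bmod p)}. \tag{5}$$

Take $N$ independent repetitions. Let $F$ be a linear source code over $\mathbb F_p$ for $\Sigma^N\bmod p$, with vanishing error and length $n$ satisfying $n\log p=NH(\Sigma\bmod p)+o(N)$. Apply Lemma 1 with
$$U_i=D_i^N\bmod q,\qquad \mathbf X_i=FD_i^N\bmod p.$$
Fano's inequality gives $H(U_{[m]}|\mathbf Y)\le N\eta+o(N)$.

For $i<m$, all the conditioning variables in the first term of Lemma 1 are functions of $D_i^N+D_m^N$ and $(D_j^N)_{j\ne i,m}$. That term is therefore at least $NH(D_1\bmod q\,|\,D_1+D_2)$.

Given $D_1+D_2$, the digit $D_1$ is uniform on an interval of some length $\ell$. Its collision probability modulo $q$ is at most
$$\lceil\ell/q\rceil/\ell\le 1/q+(1-1/q)/\ell.$$
Since $\mathbb E[1/\ell]=(2B-1)/B^2$, the average collision probability is at most $e^{-\gamma}$. Jensen's inequality gives $H(D_1\bmod q\,|\,D_1+D_2)\ge\gamma$, which proves (5).

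We will use the estimates
$$\gamma\ge\max\Big\{\log\frac87,\ -\log\Big(\frac1q+\frac2B\Big)\Big\},\qquad H(\Sigma\bmod p)\le\min\{\log p,\ \log(B\sqrt m)+1\}. \tag{6}$$
The last one follows from $H(\Sigma)\le\frac12\log\big(2\pi e(\operatorname{Var}\Sigma+\frac1{12})\big)$.

Let $\nu$ be the nearest integer to $(\Sigma-\mathbb E\Sigma)/p$, with ties rounded up. Then $\eta\le H(\nu)$ and $\mathbb E|\nu|\le4\operatorname{Var}\Sigma/p^2\le mB^2/(3p^2)$. Consequently, uniformly in all parameters,
$$\eta\to0\quad\text{as}\quad B\sqrt m/p\to0. \tag{7}$$

**Step (2):** We show that, for $2\le m\le c$,
$$C(p,q,c)\ge\frac{m}{4c}\,C(p,q,m). \tag{8}$$
Cover $[c]$ by $\lceil(c-1)/(m-1)\rceil\le4c/m$ intervals of size $m$, with consecutive intervals intersecting. Each player splits the message into uniformly random additive shares, one for each interval containing that player. All shares are independent and uniform. The intervals take turns running an $m$-player code on their shares.

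Let $\vec S$ be the list of the sums within the intervals. Because consecutive intervals intersect, $\vec S$ given $\vec M$ is uniform among the lists with total $M_{[c]}$. Thus $I(\vec M;\vec S|M_{[c]})=0$, and the defect is at most
$$H(\vec S|\mathbf Y)+I(\text{all shares};\mathbf Y|\vec S).$$
This is the sum of the defects of the component codes. Now (4) gives (8).

**Step (3):** We prove the bounds with absolute constants. Put $\mu:=\min\{q,\lambda\}$. For $\lambda>1$,
$$\frac{\log p\,\log\mu}{\log(\mu\sqrt c)}=\min\Big\{\frac{\log p\,\log q}{\log(q\sqrt c)},\ \log\lambda\Big\}. \tag{9}$$
By (7), there is an absolute constant $L_0\ge1$ such that $B\sqrt m\le p/L_0$ implies $\eta\le\frac12\log\frac87$.

Suppose that $\lambda\ge2L_0$. Take $m=c$ and $B=\min\{q,\lfloor\lambda/L_0\rfloor\}$. By (6), $\gamma-\eta\ge\gamma/2\gtrsim\log\mu$ and $H(\Sigma\bmod p)\lesssim\log(\mu\sqrt c)$. Equations (5) and (9) give $C(p,q,c)\gtrsim\Gamma$.

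Suppose that $\lambda<2L_0$. It suffices to prove $C(p,q,c)\gtrsim p^2/c$. If $p^2\ge8L_0^2$, take $B=2$ and $m=\lfloor p^2/(4L_0^2)\rfloor\in[2,c]$. Then (5) gives $C(p,q,m)\ge\frac12\log\frac87$, and (8) applies.

For the remaining bounded values of $p$, it suffices by (8) to prove $C(p,q,2)\gtrsim1$. When $p\ge3$, use (5) with $m=B=2$, for which $\eta=0$.

When $p=2$, we use the standard randomized encoding of OR by XOR (see [8]). Let $U_i\in\{0,1\}\subset\mathbb F_q$ and $R_i\in\mathbb F_2^l$ be independent and uniform, and set
$$\mathbf X_i=(U_iR_i,\ (1-U_i)R_i).$$
The output law depends only on $U_1+U_2$, and the output identifies this sum with error at most $2^{1-l}$. The first term in Lemma 1 is $\frac12\log2$. The second tends to zero as $l\to\infty$, uniformly in $q$. A sufficiently large absolute constant $l$ completes this case.

**Step (4):** Assume that $\lambda\to\infty$ and $cq\to\infty$. Choose
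$$L=\min\{\log\lambda,\log(cq)\},\qquad m=c,\qquad B=\lfloor\min\{qL,\lambda/L\}\rfloor.$$
Then $\eta\to0$ by (7). If $qL\le\lambda/L$, then (6) gives $\gamma\ge\log q-o(1)$. Otherwise, it gives $\gamma\ge\log\lambda-O(\log L)$. In both cases, $\gamma-\eta\ge(1-o(1))\log\mu$.

Moreover, $B\le\mu L$ and $\log(\mu\sqrt c)\ge L/2$, so $H(\Sigma\bmod p)\le(1+o(1))\log(\mu\sqrt c)$. Equations (5) and (9) give $C(p,q,c)\ge(1-o(1))\Gamma$. ∎

## V. Proof of Theorem 2: Upper Bounds

Fix $p,q,c$ and a sequence of codes for (1) with vanishing error and rate tending to $R$. The encoders may be stochastic and different from each other, and no secrecy is assumed. Put
$$Z_i:=(\mathbf X_i,M_i),\qquad K:=k\log q,\qquad\delta:=e(Z_{[c]}),\qquad T:=n\log p+\delta.$$
Then $\delta=o(n)$ by Fano's inequality, and $K\le H(Z_{[c]})\le T$. In particular, $R\le\log p$.

**Step (1):** We show that the code also decodes short integer combinations.

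**Lemma 2.** There are a player $i$ and a nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ with
$$\int_0^\infty\frac{\theta(t)}{t^3}\,dt\le\frac Tc,\qquad\text{and hence}\qquad\theta(t)\le\frac{2t^2T}{c}, \tag{10}$$
such that every finite tuple $\vec Z=(Z^{(l)})_l$ of independent copies of $Z_i$ has the following properties.

(a) For nonnegative integers $v_l$,
$$e\Big(\sum_lv_lZ^{(l)}\Big)\le\delta+\sum_l\theta(v_l).$$

(b) For an integer matrix $A$ with $r$ rows and $|A_{jl}|\le u_l$ for all $j,l$,
$$e(A\vec Z)\le2T+r\Big(\delta+\sum_l\theta(2u_l)\Big).$$

*Proof.* Let $g_j$ be the average of
$$I(Z_i;Z_i+Z_{\mathcal J})=H(Z_{\mathcal J\cup\{i\}})-H(Z_{\mathcal J})$$
over all $i$ and all $\mathcal J\subset[c]\setminus\{i\}$ of size $j-1$. By telescoping, $\sum_{j=1}^cg_j=H(Z_{[c]})\le T$. Define
$$S_i:=Z_{[c]\setminus\{i\}},\qquad \theta_i(t):=\max_{v\in\mathbb Z,\ 0\le v\le t}I(Z_i;vZ_i+S_i).$$
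The function $\theta_i$ is nondecreasing and vanishes on $[0,1)$.

For $t\ge1$, choose at random $\lfloor t\rfloor$ disjoint subsets $\mathcal J_b\subset[c]\setminus\{i\}$, each of size $\lceil c/t\rceil-1$. They fit because their total size is less than $c$. For $v\le t$, the variable $vZ_i+S_i$ is the sum of $v$ of the variables $Z_i+Z_{\mathcal J_b}$ and an independent remainder. Those variables are conditionally independent given $Z_i$. Hence
$$\theta_i(t)\le\sum_bI(Z_i;Z_i+Z_{\mathcal J_b}).$$
Averaging gives $\frac1c\sum_i\theta_i(t)\le t\,g_{\lceil c/t\rceil}$. The substitution $x=c/t$ yields
$$\frac1c\sum_i\int_1^\infty\frac{\theta_i(t)}{t^3}\,dt\le\frac1c\int_0^cg_{\lceil x\rceil}\,dx\le\frac Tc.$$
Thus some $\theta=\theta_i$ satisfies the first part of (10). The second part follows by monotonicity, on integrating from $t$ to infinity.

For (a), take $V=\sum_lv_lZ^{(l)}$ independent of $S_i$. Then
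$$e(V)\le e(V+S_i)\le H(V+S_i)-H(S_i^X)=e(S_i)+H(V+S_i)-H(S_i).$$
By (3), $e(S_i)\le\delta$. By (2), $H(V+S_i)-H(S_i)\le\sum_l\theta(v_l)$.

For (b), we may assume that the $u_l$ are integers. Reveal $\sum_lu_lZ^{(l)}$, whose entropy is at most $2T$. Adding $(u_l)_l$ to a row of $A$ puts its $l$-th entry in $[0,2u_l]$. Now apply (a) to each row. ∎

From now on, a *copy* means an independent copy of this $Z_i$. Since $pZ_i=(0,pM_i)$, Part (a) gives $K\le\delta+\theta(p)$. Therefore
$$R\le2\lambda^2\log p. \tag{11}$$

**Step (2):** We next use matrices whose rank depends on the characteristic, a device familiar from network coding [13]. We need their entries to be small. The following lemma is proved in Appendix B.

**Lemma 3.** Let $m\ge2$ and $1\le u\le p$. There is an $m\times m$ integer matrix with entries in $[0,u]$ that is invertible modulo $q$ and whose corank $d$ modulo $p$ satisfies
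$$\frac dm\log p\ge\log u-\log(4m)-\frac{2\log p}{m}.$$

Assume that $c\le p^2$, and put $m=\lceil\log p\rceil+1$ and $u=\sqrt c/m$. If $u\ge1$, apply the matrix $A$ of Lemma 3 to $m$ copies. By Lemma 2(a),
$$mK=H(A\vec Z^M)\le H(A\vec Z^X)+e(A\vec Z)\le(m-d)\,n\log p+m\delta+m^2\theta(u).$$
Since $m^2\theta(u)\le2T$, we obtain
$$R\le\log\lambda+\log(4m^2)+4. \tag{12}$$
If $u<1$, this inequality already follows from $R\le\log p$.

**Step (3):** We now use the fact that multiplication by $q$ erases the message while preserving the channel input. Green, Manners, and Tao [14] use dilation by $2$ in a related way for torsion-free groups. Lemma 2 lets us iterate the argument with the sharp leading constant.

Put $m=\lceil\log(cq)\rceil\ge2$ and $t=\sqrt c/m^2$. We prove
$$R\,\frac{\log(q\sqrt c)-\log(4m^3)-2}{\log q}\le\Big(1+\frac{12}{m^2}\Big)\log p. \tag{13}$$
For $t<1$, this follows from $R\le\log p$. Otherwise, write $t=q^au$ with $1\le u<q$ and an integer $0\le a\le m$. Lemma 3, with the primes interchanged, gives a matrix $A$ that is invertible modulo $p$ and has corank $d$ modulo $q$.

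Take independent $m$-tuples of copies $\vec Z_0,\dots,\vec Z_{a+1}$, and define
$$\vec V_{-1}=0,\quad \vec V_0=\vec Z_0,\quad\vec V_1=\vec Z_1+A\vec V_0,\quad\vec V_b=\vec Z_b+q\vec V_{b-1}\quad(2\le b\le a+1).$$
Each coordinate of $\vec V_b$ involves at most $3m$ copies, with coefficients in $[0,t]$. Lemma 2(a) gives $e(\vec V_b)\le m(\delta+6T/m^3)$.

Both $A$ and $q$ are invertible modulo $p$, so $H(\vec V_b^X|\vec Z_b)=H(\vec V_{b-1}^X)$. Thus
$$H(\vec V_b^X)-H(\vec V_{b-1}^X)=I(\vec Z_b;\vec V_b^X)\ge I(\vec Z_b;\vec V_b^M)-e(\vec V_b).$$
For $b\ne1$, we have $\vec V_b^M=\vec Z_b^M$, so the last mutual information equals $mK$. For $b=1$, it is at least $dK$, as is seen by applying the left kernel of $A$ modulo $q$. Summing over $b$ and using $a+2\le2m$ gives
$$n\log p\ge\Big(a+1+\frac dm\Big)K-\frac{12T}{m^2}-o(n).$$
The bound on $d$ in Lemma 3 now gives (13).

Since $\log(q\sqrt c)\ge(m-1)/2$, it follows that, uniformly in $p$,
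$$R\le(1+o(1))\frac{\log p\,\log q}{\log(q\sqrt c)}\qquad(cq\to\infty). \tag{14}$$
For bounded $cq$, we can use $R\le\log p$. Hence (14) holds for all parameters if $1+o(1)$ is replaced by an absolute constant.

**Step (4):** Near $c=p^2$, the error term in (12) is too large. We remove it by using the integral in (10), which says that $\theta(t)/t^2$ cannot be large at many scales. Summing information over scales also appears in the streaming lower bound of [15].

Fix $0<\varepsilon\le1/10$. Assume that
$$1/\log p\le\lambda\le\exp\sqrt{\log p}$$
and that $p$ is sufficiently large in terms of $\varepsilon$. We prove
$$R\le\frac{\log(1+\lambda)}{1-5\varepsilon}+\frac{90}{\varepsilon}\cdot\frac{\lambda}{2+\lambda}. \tag{15}$$

We use the real mutually unbiased bases obtained from Kerdock sets [16]. For every power $r\ge4$ of $4$, there are $r\times r$ matrices $A_1,\dots,A_{r/2}$ with entries $\pm1$ such that $A_b^{\mathsf T}A_b=rI$ and all entries of $A_b^{\mathsf T}A_{b'}$ are $\pm\sqrt r$ for $b\neq b'$.

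Let $r$ be a power of $4$ in $[p^\varepsilon,p^{2\varepsilon}]$, and put
$$\tau=1+\lambda,\qquad a=\Big\lfloor\frac{(1-4\varepsilon)\log p}{\log\tau}\Big\rfloor,\qquad t_b=\lceil\tau^b\rceil\quad(1\le b\le a).$$
Then $a\le2\log^2p\le r/2$ and $t_b\le2\tau^b\le2p^{1-4\varepsilon}$. For independent $r$-tuples of copies $\vec Z_1,\dots,\vec Z_a$, define
$$\vec V_b:=\sum_{b'\le b}t_{b'}A_{b'}\vec Z_{b'}.$$
Since $H(\vec V_b^X|\vec Z_b)=H(\vec V_{b-1}^X)$, telescoping gives
$$rn\log p\ge H(\vec V_a^X)\ge\sum_{b=1}^a\big(rK-H(\vec Z_b^M|\vec V_b^X)\big). \tag{16}$$

Fix $b$, let $s=\lfloor p/(rt_b)\rfloor$, and set
$$\vec Q:=A_b^{\mathsf T}\vec V_b=rt_b\vec Z_b+\sum_{b'<b}t_{b'}A_b^{\mathsf T}A_{b'}\vec Z_{b'},\qquad\vec Q':=s\vec Q-p\vec Z_b.$$
Both $\vec Q^X$ and $(\vec Q')^X=s\vec Q^X$ are functions of $\vec V_b^X$. On the other hand, $s\vec Q^M-(\vec Q')^M=p\vec Z_b^M$ determines $\vec Z_b^M$. Therefore
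$$H(\vec Z_b^M|\vec V_b^X)\le e(\vec Q)+e(\vec Q'). \tag{17}$$

We bound both terms by Lemma 2(b). All coefficients in $\vec Q$, and those of $\vec Z_b$ in $\vec Q'$, have absolute value at most $rt_b$. In either application, their contribution to $\sum_l\theta(2u_l)$ is at most
$$ar\,\theta(4rp^{1-4\varepsilon})\le32a\lambda^2p^{-2\varepsilon}T\le p^{-\varepsilon}T.$$
The coefficients of $\vec Z_{b-j}$ in $\vec Q'$ have absolute value $st_{b-j}\sqrt r\le2p\tau^{-j}/\sqrt r$. Their total contribution is at most
$$E_r:=\sum_{j\ge1}r\,\theta\big(4p\tau^{-j}/\sqrt r\big).$$
Substituting into (16) and (17), and using $r\ge p^\varepsilon$, gives
$$K\le\frac{n\log p}{a}+E_r+6p^{-\varepsilon}T+2\delta. \tag{18}$$

It remains to choose $r$. By monotonicity, $\theta(y)/y^2\le\frac83\int_y^{2y}\theta(t)t^{-3}dt$. For fixed $j$, the intervals $(y,2y)$ with $y=4p\tau^{-j}/\sqrt r$ are disjoint as $r$ runs over the powers of $4$. Hence (10) gives
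$$\sum_rE_r\le\frac{8T}{3c}\sum_{j\ge1}16p^2\tau^{-2j}=\frac{128}{3}\cdot\frac{\lambda}{2+\lambda}\,T.$$
There are at least $\frac\varepsilon2\log p$ admissible values of $r$, so one of them satisfies
$$E_r\le\frac{86}{\varepsilon\log p}\cdot\frac{\lambda}{2+\lambda}\,T.$$
For large $p$, we also have $\log p/a\le\log\tau/(1-5\varepsilon)$ and $6p^{-\varepsilon}\log p\le\lambda/(2+\lambda)$. Dividing (18) by $n$ and letting $n\to\infty$ proves (15).

**Step (5):** We combine the bounds. Use (11) when $\lambda\le1/\log p$, and use (12) when $\lambda\ge\exp\sqrt{\log p}$. In between, use (15) with $\varepsilon=1/10$, or use $R\le\log p$ if $p$ is bounded. In every case,
$$R\lesssim\log(1+\lambda).$$
Together with (11) and the constant-factor form of (14), this proves the upper bounds in Parts 1 and 3.

If $\lambda\to\infty$, then $p\to\infty$, and (12) and (15) with arbitrarily small $\varepsilon$ give $R\le(1+o(1))\log\lambda$. Together with (14), this proves the upper bound in Part 2. ∎

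**Remark 1.** The output of a symmetric channel of [1] with input alphabet $\mathbb F_p^l$ is a noisy function of $l$ outputs of (1). Since this section uses no secrecy, its upper bounds, multiplied by $l$, apply to every such channel.

## VI. Examples

### A. Binary case

For the XOR channel, $C_{\rm SMS}=\log2$ for every $c$. For every odd prime $q$, however, Theorem 2 and (11) give
$$\frac1c\lesssim C(2,q,c)\le\frac{8\log2}{c}.$$
Thus no code beats the rate of insecure time division by more than a factor of $8$.

This is the worst possible order of loss. Concavity gives $\log(1+p^2/c)\ge\frac1c\log(1+p^2)$, and also $\log q/\log(q\sqrt c)\ge1/c$. Hence $\Gamma\ge(\log p)/c$. By Theorems 1 and 2, every MAC with finite input alphabets and every prime $q$ satisfy
$$C_q(W)\gtrsim\frac{C_{\rm SMS}(W)}{c}.$$

### B. Large-field case

Let $c\to\infty$, $p=c^{\alpha+o(1)}$, and $q=c^{\beta+o(1)}$, with $p\ne q$ and fixed $\alpha,\beta>0$. Theorem 2 gives the exact limit
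$$\rho_c(p,q)\to
\begin{cases}
0,&\alpha\le\frac12,\\[4pt]
\min\Big\{1-\dfrac1{2\alpha},\ \dfrac{2\beta}{2\beta+1}\Big\},&\alpha>\frac12.
\end{cases}$$
For example, between two distinct primes comparable to the number of players, the exchange rate tends to $1/2$, however close the primes are. The rate is also asymmetric. It tends to $2/3$ from a prime near $c^2$ to a prime near $c$, and to $1/2$ in the opposite direction.

## VII. Conclusion

We have identified the exchange rate between two moduli with the normalized capacity of a mismatched adder, and located its threshold at $c\approx p^2$. In the regime of Part 2 of Theorem 2, compressed integer addition is optimal to first order, and secrecy costs nothing to that order.

One gap in the order of the capacity remains. When both $p$ and $c/p^2$ are large, our bounds differ by a factor of order $\min\{\log p,\sqrt c/p\}$. We expect $p^2/c$ to be the correct order there, but have not proved it.

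## Appendix A. Proof of Lemma 1

We use two standard facts about linear hashing [17], [18]. Let $(U^N,V^N)$ be i.i.d. with $U\in\mathbb F_q^k$. Let $G$ be a uniformly random linear map whose codomain has logarithmic size $Nr+O(1)$.

- If $r>H(U|V)$, then $U^N$ can be recovered from $(G,GU^N,V^N)$ with exponentially small error.
- If $r<H(U|V)$, then $GU^N$ is uniform and independent of $(G,V^N)$, up to exponentially small total variation distance.

Below, "nearly" refers to such a distance. We hash first and then reverse the sampling, following [19].

Let $\alpha$ be the minimum in Lemma 1, and let $\beta=H(U_{[c]}|\mathbf Y)$. We may assume $\alpha>\beta$. Fix $0<\varepsilon<(\alpha-\beta)/2$ and take $N$ independent repetitions. Use one random linear map $G$ for all players, and write $GU_i^N=(M_i,E_i)$. Choose the total hash rate to be $\alpha-\varepsilon$ and the rate of $E_i$ to be $\beta+\varepsilon$.

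By the first fact, Receiver recovers $U_{[c]}^N$ from $(G,E_{[c]},\mathbf Y^N)$, and hence recovers $M_{[c]}$.

Applying the second fact successively shows that $(GU_i^N)_{i<c}$ is nearly uniform and independent of $(G,\mathbf Y^N,U_{[c]}^N)$. Given their total sum, any $c-1$ of the hashes are an invertible affine function of the first $c-1$. The same conclusion therefore holds for every set $\mathcal J$ of size $c-1$. The remaining $E_i$ is determined by $(G,\vec E_{\mathcal J},U_{[c]}^N)$. Thus $\vec M_{\mathcal J}$ is nearly uniform and independent of $(G,\vec E,\mathbf Y^N)$.

Each hash is also nearly uniform given $G$. This includes the last one, because
$$H(U_c)\ge H(U_{c-1}|\mathbf Y,U_{[c]},U_1,\dots,U_{c-2})\ge\alpha.$$

Now draw the pairs $(M_i,E_i)$ independently and exactly uniformly. Player $i$ samples $(U_i^N,\mathbf X_i^N)$ conditionally on $GU_i^N=(M_i,E_i)$, acting arbitrarily if this event has probability zero. The players are independent given $G$, so the joint law changes by an exponentially small amount.

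By averaging, we can fix $(G,\vec E)$ so that the error and all the secrecy distances are exponentially small. The message lengths are $O(N)$, so continuity of entropy gives $I(\mathbf Y^N;\vec M_{\mathcal J})\to0$. The rate is $(\alpha-\beta-2\varepsilon)/n$, and $\varepsilon$ is arbitrary. ∎

## Appendix B. Proof of Lemma 3

If $u<4m$, the identity matrix suffices. Otherwise, put $s=\lfloor u/(2m)\rfloor\ge u/(4m)$, and let $d_0$ be the largest integer with $4mp^{d_0}\le s^{m-1}$. Maximality and $u\le p$ give
$$d_0\log p\ge m\log u-m\log(4m)-2\log p.$$
It therefore suffices to obtain corank at least $d_0$. If $d_0\le0$, take the identity again. Otherwise, $1\le d_0\le m-2$.

Let $F:\mathbb Z^m\to\mathbb F_p^{d_0}$ be a uniformly random homomorphism. For each $l$, consider the $s^{m-1}$ vectors whose $l$-th entry is $ms$ and whose other entries lie in $\{0,\dots,s-1\}$. Since $0<ms<p$, they are pairwise linearly independent modulo $p$. Their images are therefore uniform and pairwise independent. By Chebyshev's inequality, the probability that none lies in $\ker F$ is at most $p^{d_0}/s^{m-1}\le1/(4m)$.

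The probability that $F$ is not onto is at most $p^{d_0-m}\le1/4$. Hence there is a surjective $F$ whose kernel $\mathcal L$ contains one such vector $w_l$ for every $l$.

The matrix with rows $w_l$ is strictly diagonally dominant, so these vectors form a basis of $\mathbb R^m$. Consequently, $\mathcal L$ is generated by its points in the parallelepiped $\sum_l[0,1]w_l$. All coordinates of these points lie in $[0,2ms]\subset[0,u]$.

Since $\mathcal L\supset p\mathbb Z^m$, reduction modulo $q$ maps $\mathcal L$ onto $\mathbb F_q^m$. We can thus choose $m$ of these points that are independent modulo $q$, and take them as the rows of the matrix. Modulo $p$, they lie in a subspace of dimension $m-d_0$. ∎

## References

[1] M. Hayashi, "Secure modulo sum via multiple access channel," arXiv:1812.10862.

[2] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

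[3] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] A. Padakandla and S. S. Pradhan, "Computing sum of sources over an arbitrary multiple access channel," arXiv:1301.5684.

[5] S.-W. Jeon, C.-Y. Wang, and M. Gastpar, "Computation over Gaussian networks with orthogonal components," arXiv:1310.7112.

[6] A. Khisti, B. Hern, and K. Narayanan, "On modulo-sum computation over an erasure multiple access channel," arXiv:1206.3138.

[7] A. Tripathy and A. Ramamoorthy, "Capacity of sum-networks for different message alphabets," arXiv:1504.05618.

[8] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin, "Additive randomized encodings and their applications," *CRYPTO*, 2023.

[9] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," Cryptology ePrint 2025/1442.

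[10] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," arXiv:1809.09063.

[11] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[12] M. Madiman, "On the entropy of sums," *IEEE Information Theory Workshop*, 2008.

[13] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] B. Green, F. Manners, and T. Tao, "Sumsets and entropy revisited," arXiv:2306.13403.

[15] M. Braverman and O. Zamir, "Optimality of frequency moment estimation," *STOC*, 2025.

[16] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, 1997.

[17] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

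[18] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
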